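# Pointwise prediction and classification for additive spatial models under an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies prediction at a single site when the regression function is a sum of a fixed number of bounded Hölder functions of the site and the covariates, and the noise is sub-Gaussian with known scale. The $n$ sites and covariates lie in a cube and are otherwise arbitrary: no density, mixing or non-concurvity condition is imposed. We construct a predictor that adapts to the variables of each component and to its smoothness, within a fixed range. Outside any fixed small proportion of sites, determined by the design alone, its risk is within a factor $n^{o(1)}$ of the best nearest neighbor bound for the hardest component taken alone. For Gaussian noise it is therefore minimax at these sites up to this factor. A classification rule is deduced. With three components, no predictor can in general come within a factor $\exp(c\sqrt{\log n})$ of the nearest neighbor bound. The upper bounds rest on a sup-norm stability theorem for sums of a fixed number of piecewise finite-dimensional spaces.

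## 1. Introduction

In soil science, fisheries and many other fields, a response has to be predicted at a site where only auxiliary variables were measured. Two kinds of neighbors carry information about it: nearby sites, and sites with similar covariates. Following Biau and Cadre (2004) and Dabo-Niang, Ternynck and Yao (2016), Ahmed, Ndiaye, Attouch and Dabo-Niang (2018) combined the two in a double nearest neighbor rule. They gave its rate at a fixed site for a mixing field whose covariates have a positive density. They also remarked that the mixing condition is of little practical use.

This rate deteriorates quickly with the number of covariates. The usual remedy is an additive model with a spatial effect, covariate effects and a few interactions (Kammann and Wand, 2003). The dimensionality reduction principle of Stone (1985, 1994) says that such a model is no harder than its hardest component. For the error averaged over the sites, least squares achieves this under any design. But the sites where the error is large may change with the regression function, so the average gives no guarantee at a given site.

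Pointwise results are known for marginal integration (Linton and Nielsen, 1995) and for backfitting (Mammen, Linton and Nielsen, 1999), including on spatial lattices (Lu et al., 2007). They assume joint densities for the arguments of the components. Geostatistical data need not have them. A covariate surface is a function of the site, so the design lies on a graph and the components can cancel each other almost exactly. This is the concurvity of Buja, Hastie and Tibshirani (1989).

Degenerate or singular designs have been treated for a single component (Gaïffas, 2005; Kpotufe, 2011; Schafgans and Zinde-Walsh, 2026). The pointwise selection rule of Goldenshluger and Lepski (2008) requires commuting smoothers. Juditsky and Nemirovski (2018) compute near-optimal estimates on unions of convex classes, but their method does not say how large the risk is. To our knowledge, the pointwise risk under an arbitrary design was unknown even for three Lipschitz components.

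We prove that, for bounded Hölder components and sub-Gaussian noise, Stone's principle holds at most sites of every design in a cube, adaptively and up to a factor $n^{o(1)}$. We also prove that with three components this factor can exceed every power of $\log n$.

The main step is to find weights that reproduce an additive space exactly and have small $\ell^1$ and $\ell^2$ norms. For two piecewise constant components, such weights are flows in a bipartite graph. They are supplied by spanners (Althöfer et al., 1993) or by the localization of electrical flows (Schild, Rao and Srivastava, 2018; Gurel-Gurevich, Nachmias and Sachdeva, 2026). With three or more components the graph becomes a general sparse linear system, and these tools no longer apply. Theorem 2 treats any fixed number of components.

Section 2 gives the model and the predictor, and Section 3 the main results. Section 4 treats classification. Section 5 describes the example with three components, and Section 6 concludes. The proofs are in the Appendix.

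## 2. Modelling and constructing the predictor

Let $z_i=(\mathbf s_i,X_i)\in[0,1]^N\times[0,1]^d$ be the sites and covariates, for $1\le i\le n$ with $n\ge3$. Put $q=N+d$. The model is
$$
Y_i=r(z_i)+\varepsilon_i,\qquad r=r_1+\dots+r_m .
$$
At site $i$ we estimate $r(z_i)$ from the whole design and the responses $Y_j$, $j\ne i$.

Fix an integer $\beta_*\ge1$, and let $\beta\in[1/\beta_*,\beta_*]^q$ and $L\in[0,n]^q$. A function $f:\mathbb R^q\to[-1,1]$ belongs to $\mathcal F(\beta,L)$ if, on every line parallel to the $l$-th axis, it has $\lceil\beta_l\rceil-1$ derivatives, the last being Hölder with exponent $\beta_l-\lceil\beta_l\rceil+1$ and constant $L_l$. When $L_l=0$, $f$ does not depend on the $l$-th variable. Thus the classes
$$
\mathcal G=\mathcal F(\beta^1,L^1)+\dots+\mathcal F(\beta^m,L^m)
$$
include geoadditive models, interaction models and spatially varying effects. The risk of a predictor $\tilde r$ at site $i$ is
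$$
R_i(\tilde r)=\sup_{r\in\mathcal G}\mathbb E|\tilde r-r(z_i)| .
$$

For $h\in(0,1]^q$, let $k_i(h)$ be the number of design points, $z_i$ included, in the box $z_i+\prod_l[-h_l,h_l]$. Put $b_u(h)=\sum_lL^u_lh_l^{\beta^u_l}$ and
$$
\rho_i=\max_{u\le m}\ \inf_{h\in(0,1]^q}\big\{b_u(h)+k_i(h)^{-1/2}\big\}.
$$
This is the best nearest neighbor bias–variance bound at site $i$ for the hardest component, when the other components are known. Note that $n^{-1/2}\le\rho_i\le1$.

We now construct the predictor. Let $\mathcal H=\{2^{-v}:v=0,\dots,\lceil2\beta_*\log_2n\rceil\}^q$. For $h\in\mathcal H$, cut $\mathbb R^q$ into half-open boxes with sides $h_l$. Let $V_h\subset\mathbb R^n$ consist of the values on the design of functions that are, on each box, polynomials of degree less than $\beta_*$ in each variable. For $\mathbf h=(h^1,\dots,h^m)\in\mathcal H^m$, put $V_{\mathbf h}=\sum_uV_{h^u}$ and $k_i(\mathbf h)=\min_uk_i(h^u)$.

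Call $\theta\in\mathbb R^n$ *exact* for $(\mathbf h,\mathbf h')$ at $i$ if $\theta_i=0$ and $\sum_j\theta_jF_j=F_i$ for every $F\in V_{\mathbf h}+V_{\mathbf h'}$. With $k=\min\{k_i(\mathbf h),k_i(\mathbf h')\}$, define
$$
\Lambda_i=\max_{\mathbf h,\mathbf h'}\ \min\Big\{\sqrt k,\ \min_{\theta\text{ exact}}\max\big(\|\theta\|_1,\sqrt k\,\|\theta\|_2\big)\Big\}. \tag{1}
$$
The inner minimum is a convex program, with value $\infty$ if it is infeasible. The index $\Lambda_i\in[1,\sqrt n]$ depends only on the design.

Call $\mathbf h$ *active* if $k_i(\mathbf h)>\Lambda_i^2$. For active $\mathbf h,\mathbf h'$, let $\theta^{\mathbf h\mathbf h'}$ be the exact vector of least $\ell^2$ norm subject to $\|\theta\|_1\le\Lambda_i$. Put
$$
\zeta_{\mathbf h}=\Lambda_i\sqrt{2\log(2n|\mathcal H|^{2m})/k_i(\mathbf h)} .
$$
The predictor is
$$
\hat r_i=\min_{\mathbf h\text{ active}}\ \max_{\mathbf h'\text{ active}}\Big\{\sum_j\theta_j^{\mathbf h\mathbf h'}Y_j+\zeta_{\mathbf h}-\zeta_{\mathbf h'}\Big\}, \tag{2}
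$$
truncated to $[-m,m]$. It is $0$ if nothing is active. The min–max combination of pairwise estimates is adapted from Juditsky and Nemirovski (2018).

## 3. Main results

We use the following assumptions.

- **(H1)** The points $z_1,\dots,z_n\in[0,1]^q$ are deterministic. Repetitions are allowed.
- **(H2)** $r\in\mathcal G$. The integers $m$ and $\beta_*$ are known, while the $\beta^u$ and $L^u$ are not.
- **(H3)** $\mathbb E\exp(\sum_j\theta_j\varepsilon_j)\le\exp(\|\theta\|_2^2/2)$ for all $\theta\in\mathbb R^n$.

**Remark 1.**

1. Random sites and covariates, with any dependence, are covered by conditioning on them.
2. Assumption (H3) allows dependent noise. It holds for a centered Gaussian vector whose covariance matrix has norm at most one, and for independent centered variables in $[-1,1]$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $q,m,\beta_*$. We write
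$$
\Gamma_n=\exp\big\{C(\log n)^{1-1/(4m^2)}\big\}=n^{o(1)},
$$
where $C$ may change from line to line.

**Theorem 1.** *Assume (H1)–(H3).*

*(i) For every $\delta\in(0,1]$, at most $\delta n$ sites have $\Lambda_i>\Gamma_n/\sqrt\delta$.*

*(ii) At every site, $|\hat r_i-r(z_i)|\le C\Lambda_i\sqrt{\log n}\,\rho_i$ with probability at least $1-1/n$. Consequently $R_i(\hat r_i)\le C\Lambda_i\sqrt{\log n}\,\rho_i$.*

*(iii) If the $\varepsilon_j$ are independent standard Gaussian variables, then $R_i(\tilde r)\ge c\rho_i$ for every site and every predictor $\tilde r$.*

Thus, for standard Gaussian noise, there is one set of at least $(1-\delta)n$ sites at which (2) is minimax up to a factor $\Gamma_n/\sqrt\delta$ for all classes $\mathcal G$ at once.

Some sites must be excluded. Suppose that $N=d=1$, the sites are equispaced, and $X_j=\mathbf s_j$ except that $X_i=\mathbf s_i+1/2$. Then $r=0$ and $r(\mathbf s,x)=x-\mathbf s$ agree at all other sites, so $r(z_i)$ cannot be estimated consistently.

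For a fixed class, Stone's rate is $\psi_n=n^{-1/(2+d_*)}$, where $d_*=\max_u\sum_{l:L^u_l>0}1/\beta_l^u$.

**Corollary 1.** *Fix $\mathcal G$, and let $C_{\mathcal G}$ denote a constant depending on it.*

*(i) Under (H1)–(H3), $n^{-1}\sum_iR_i(\hat r_i)\le C_{\mathcal G}\Gamma_n\psi_n$.*

*(ii) Let $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be any strictly stationary field with values in $[0,1]^d$. Let $Y_{\mathbf i}=r(\mathbf i/w,X_{\mathbf i})+\varepsilon_{\mathbf i}$, with (H3) holding conditionally on the covariates. Suppose that all data within sup-distance $w$ of a fixed site $\mathbf s_0$ are observed, except $Y_{\mathbf s_0}$. Put $n=w^N$. Applying (2) in a randomly placed window gives a predictor $\hat r$ with*
$$
\sup_{r\in\mathcal G}\mathbb E|\hat r-r(\mathbf s_0/w,X_{\mathbf s_0})|\le C_{\mathcal G}\Gamma_n\psi_n .
$$

Part (ii) needs neither mixing nor a density. It gives the rate $n^{-1/(d+2)+o(1)}$ for a Lipschitz function of $d$ covariates, and $n^{-1/3+o(1)}$ for a sum of $d$ univariate Lipschitz effects.

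For independent design points, the exceptional set becomes a null set.

**Corollary 2.** *Let the $z_j$ be independent with any law $\mu$ on $[0,1]^q$. Let the errors be independent standard Gaussian variables, independent of the design. There is an estimator $\hat r_n$, depending on neither $\mu$ nor $\mathcal G$, such that for $\mu$-almost every $z$, every fixed $\mathcal G$ and all large $n$,*
$$
\sup_{r\in\mathcal G}\mathbb E|\hat r_n(z)-r(z)|\le\Gamma_n\inf_{\tilde r}\sup_{r\in\mathcal G}\mathbb E|\tilde r-r(z)| .
$$

The upper bounds come from the next theorem. For a partition $\mathcal P$, let $\mathcal P(t)$ denote the cell containing $t$.

**Theorem 2.** *Let $s\ge2$ and $p\ge1$ be integers, and let $\Gamma=\exp\{C_{s,p}(\log n)^{1-1/s^2}\}$ for a suitable constant $C_{s,p}$. Let $\mathcal P_1,\dots,\mathcal P_s$ be any partitions of $\{1,\dots,n\}$, and let $\phi_j(t)\in\mathbb R^p$ be any vectors. Let $V$ be the space of functions*
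$$
F(t)=\sum_{j=1}^s\langle\phi_j(t),w_{j,\mathcal P_j(t)}\rangle,\qquad w_{j,a}\in\mathbb R^p .
$$
*There are vectors $\theta^1,\dots,\theta^n\in\mathbb R^n$ with the following properties.*

*(a) $\sum_{t'}\theta^t_{t'}F(t')=F(t)$ for all $F\in V$, and $\|\theta^t\|_1\le\Gamma$.*

*(b) For any positive numbers $\nu_{j,a}$, $a\in\mathcal P_j$, all but at most $\sum_{j,a}\nu_{j,a}$ points $t$ satisfy*
$$
\|\theta^t\|_2^2\le\Gamma^2/\min_j\nu_{j,\mathcal P_j(t)} .
$$

No condition number enters $\Gamma$. The theorem also gives a lower bound for sparse representations. It concerns the real, fixed-sparsity case of the linear data structure problem studied by Dvir, Golovnev and Weinstein (2019).

**Corollary 3.** *Take $p=1$ in Theorem 2. Let $v_1,\dots,v_n$ be unit vectors of a Euclidean space with $|\langle v_t,v_{t'}\rangle|<1/(2\Gamma)$ for $t\ne t'$. If each $v_t$ is a linear combination of at most $s$ members of a dictionary, then the dictionary has at least $n/(4s\Gamma^2)$ members.*

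## 4. Construction of a supervised classification rule

Let $Y_j$ now take values in $\{1,\dots,M\}$, with $\mathbb P(Y_j=y)=\eta_y(z_j)$. Apply (2) to the indicators of class $y$ to obtain $\hat\eta_{y,i}$. Let $\hat g_i$ be a class that maximizes $\hat\eta_{y,i}$.

**Theorem 3.** *Assume (H1). Suppose that each $\eta_y$ belongs to $\mathcal G$ and that the centered indicators of each class satisfy (H3), as they do when the labels are independent given the design. Then, with probability at least $1-M/n$,*
$$
\max_y\eta_y(z_i)-\eta_{\hat g_i}(z_i)\le C\Lambda_i\sqrt{\log n}\,\rho_i .
$$

The left side is at most $2\max_y|\hat\eta_{y,i}-\eta_y(z_i)|$, so this follows from Theorem 1(ii). On the same event, $\hat g_i$ is the Bayes decision whenever the two largest class probabilities at $z_i$ differ by more than the right side.

## 5. A case with three components

Take $N=1$ and $d=2$. Let $\mathcal G$ consist of the functions $f_1(\mathbf s)+f_2(x_1)+f_3(x_2)$, where each $f_j$ is 1-Lipschitz and bounded by one.

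**Theorem 4.** *Let the errors be independent standard Gaussian variables. For every large $n$ there is a design, with repeated observations, such that $\rho_i\le Cn^{-1/3}$ for all $i$, while for all but $2n^{4/5}$ indices $i$,*
$$
\inf_{\tilde r}R_i(\tilde r)\ge n^{-1/3}\exp\big(c\sqrt{\log n}\big).
$$

On this design, as on any other, least squares with piecewise constant components has average error $O(n^{-1/3})$ uniformly over $\mathcal G$. So taking the supremum over $r$ site by site changes the order of the risk. In particular, $\Gamma_n$ cannot in general be replaced by a power of $\log n$ in Theorem 1(i) or Corollary 1(i).

## 6. Conclusion

For a fixed number of Hölder components, dependence between sites and covariates costs at most a factor $n^{o(1)}$ at most sites. The index (1) identifies these sites before any response is observed. The constants in the proof are large, and no claim is made about small samples. For three or more components, the worst-case loss lies between $\exp\{c(\log n)^{1/2}\}$ and $\exp\{C(\log n)^{1-1/(4m^2)}\}$. Its exact exponent remains open.

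## 7. Appendix

The proof of Theorem 2 has three steps.

1. We refine the partitions until every subfamily mixes quickly on its connected components. This is a form of expander decomposition (compare Arora, Barak and Steurer, 2015). The mixing estimate is in the manner of Lovász and Simonovits (1993).
2. We show that backfitting reproduces the least squares projection up to an operator of small trace. This step was suggested by the local-to-global method of Garland (1973) and by connected-kernel expansions for many-body operators (Reed and Simon, 1978).
3. We reweight the points so that this operator has a bounded diagonal. For a single projection this idea appears in Cohen et al. (2015).

No result from these papers is used.

### Technical lemmas

In this part, constants depend only on $s$ and $p$. Theorem 2 is trivial when $\Gamma^2\ge n$, so we take $n$ large. Put
$$
\gamma=(\log n)^{-1/s^2}\le\tfrac12,\qquad\kappa=(\gamma/8)^{s-1},\qquad\ell=\lceil12\kappa^{-1}\log\log n\rceil,\qquad\omega=20s\ell .
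$$
Let $\Omega$ be a set of at most $n$ points, with partitions $\mathcal P_1,\dots,\mathcal P_s$.

Given partitions $\mathcal Q_j$ and a nonempty $J\subset[s]=\{1,\dots,s\}$, let $\mathcal Q_J$ be the finest partition coarser than all $\mathcal Q_j$, $j\in J$. Let $N_j(S)$ be the union of the cells of $\mathcal Q_j$ that meet $S$.

**Lemma 1.** *There are refinements $\mathcal Q_j$ of the $\mathcal P_j$ with the following properties.*

*(a) At least $3|\Omega|/4$ points $t$ satisfy $|\mathcal Q_j(t)|\ge n^{-4s2^s\gamma}|\mathcal P_j(t)|$ for all $j$.*

*(b) If $S\subset K\in\mathcal Q_J$ and $|N_j(S)|\le y|K|$ for all $j\in J$, then $|S|\le e^2y^{1+\gamma}|K|$.*

*Proof.* Put $\mathcal E(\mathcal P)=\sum_t\log|\mathcal P(t)|$. Choose the refinements to maximize
$$
\sum_j\mathcal E(\mathcal Q_j)-s\gamma\sum_{J\ne\emptyset}\mathcal E(\mathcal Q_J).
$$
Comparison with the original partitions gives
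$$
\sum_t\sum_j\log\frac{|\mathcal P_j(t)|}{|\mathcal Q_j(t)|}\le s2^s\gamma|\Omega|\log n .
$$
Markov's inequality gives (a).

For (b), let $S\neq\emptyset$. For each $j\in J$, split every cell of $\mathcal Q_j$ into its parts inside and outside $S$. No $\mathcal E(\mathcal Q_I)$ increases, and $\mathcal E(\mathcal Q_J)$ decreases by at least $|S|\log(|K|/|S|)$.

Splitting a cell $a$ with $|a\cap S|=x>0$ decreases $\mathcal E(\mathcal Q_j)$ by at most $x\log(e|a|/x)$. By concavity, the total decrease of $\mathcal E(\mathcal Q_j)$ is at most $|S|\log(e|N_j(S)|/|S|)$. Maximality therefore gives $ey|K|/|S|\ge(|K|/|S|)^\gamma$, that is, $|S|/|K|\le(ey)^{1/(1-\gamma)}$. This implies (b) for $y\le1$, and (b) is trivial otherwise. ∎

Fix these refinements. Let $E_I$ be the operator that averages over the cells of $\mathcal Q_I$. A *word* is a product $E_{I_1}\cdots E_{I_v}$, and its *support* is $I_1\cup\dots\cup I_v$. The empty word is the identity. A word with support in $J$ acts as a doubly stochastic matrix on each cell of $\mathcal Q_J$.

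**Lemma 2.** *If $W$ is a product of $\ell$ words, each with support $J$, then $W(t,t')\le C_1^\ell/|\mathcal Q_J(t)|$.*

*Proof.* Fix $K\in\mathcal Q_J$, and let $\pi$ be the uniform probability on $K$.

*Step 1.* Put $\kappa_k=(\gamma/8)^{k-1}$. We show by induction on $k$ that a word $W$ with support $J$, $|J|\le k$, satisfies
$$
\int_{S'}W1_S\,d\pi\le c_k\,y^{1+\kappa_k}\quad\text{whenever }\pi(S),\pi(S')\le y\le1. \tag{3}
$$
Write $W=W''E_IW'$, where $W'$ has support $J'\subsetneq J$ and $I\cup J'=J$. Put $g=E_I(W'')^*1_{S'}$. Then $0\le g\le1$ and $\int g\,d\pi\le y$, and the left side of (3) equals $\int g\,W'1_S\,d\pi$. If $I=J$, then $g$ is constant and this integral is at most $y^2$. This covers $k=1$.

Otherwise $J'\ne\emptyset$. The set $U=\{g>y^{\kappa_k}\}$ is a union of cells of $\mathcal Q_I$, and $\pi(U\cup S)\le2y^{1-\kappa_k}$. Let $U'$ be the union of the cells of $\mathcal Q_{J'}$ in which $U\cup S$ has proportion greater than $y^{\gamma/4}$. Both $U$ and $U'$ have measure at most $2y^{1-3\gamma/8}$. We split the integral into three parts.

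- Outside $U$, it is at most $y^{1+\kappa_k}$.
- On $U\setminus U'$, apply the induction hypothesis in each cell of $\mathcal Q_{J'}$. Since $\kappa_{k-1}\gamma/4=2\kappa_k$, the total is at most $c_{k-1}y^{2\kappa_k}\pi(U\cup S)\le2c_{k-1}y^{1+\kappa_k}$.
- On $U\cap U'$, it is at most $\pi(U\cap U')$. For $j\in J$, the set $N_j(U\cap U')$ lies in $U$ or in $U'$. Lemma 1(b) gives the bound $e^2(2y^{1-3\gamma/8})^{1+\gamma}\le4e^2y^{1+\kappa_k}$.

This proves (3), with $c_1=1$ and $c_k=1+2c_{k-1}+4e^2$.

*Step 2.* Say that $f\ge0$ has *profile* $(A,\alpha)$, where $0<\alpha<1$, if $\int_Sf\,d\pi\le A\pi(S)^\alpha$ for all $S\subset K$. Let $\pi(S')=y>0$, and put $y_1=y^{1+\kappa/4}$ and $y_2=y^{1-\kappa/4}$. The sets $S_v=\{f>Ay_v^{\alpha-1}\}$ satisfy $\pi(S_v)\le y_v$, and
$$
f\le f1_{S_1}+Ay_1^{\alpha-1}1_{S_2}+Ay_2^{\alpha-1}.
$$
For a word $W$ with support $J$, (3) with $k=s$ gives
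$$
\int_{S'}Wf\,d\pi\le A\big(y_1^\alpha+c_sy_1^{\alpha-1}y_2^{1+\kappa}+yy_2^{\alpha-1}\big)\le(c_s+2)A\,y^{\alpha'},
$$
where $\alpha'=\alpha+\frac\kappa4\min(\alpha,1-\alpha)$. So $Wf$ has profile $((c_s+2)A,\alpha')$.

The function $|K|1_{\{t'\}}$ has profile $(e,1/\log n)$. The exponent reaches $1/2$ within $5\kappa^{-1}\log\log n+1$ steps, and $1-1/\log n$ within $4\kappa^{-1}\log\log n+1$ further steps. After $\ell$ steps, the choice $S'=\{t\}$ gives the bound $e^2(c_s+2)^\ell/|K|$. ∎

Let $D=1+sp$, and let $\mathbb H$ be the Euclidean space of functions $\Omega\to\mathbb R^D$. A *system* assigns to each cell $a\in\mathcal Q_j$ a subspace $V_{j,a}\subset\mathbb H$ of dimension at most $p$, whose elements vanish outside $a$.

Let $\Pi_J$ be the orthogonal projection onto $V_J=\sum_{j\in J}\sum_aV_{j,a}$, with $\Pi_\emptyset=0$. Put $Z_J=\mathrm{Id}-\Pi_J$, and write $J-i$ for $J\setminus\{i\}$. For $J=\{j_1<\dots<j_k\}$, define
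$$
G_J=Z_{J-j_k}\cdots Z_{J-j_1}Z_{J-j_1}\cdots Z_{J-j_k},\qquad\Xi_J=G_J^{2\ell}\,\Pi_J .
$$
The operator $G_J$ is a symmetric backfitting cycle. It satisfies $0\preceq G_J\preceq\mathrm{Id}$ and is the identity on $V_J^\perp$. Hence
$$
G_J^{2\ell}=Z_J+\Xi_J,\qquad0\preceq\Xi_J\preceq\mathrm{Id}. \tag{4}
$$
With $\Xi_J(t,t)$ the $D\times D$ diagonal block, put
$$
d_J(t)=|\mathcal Q_J(t)|\operatorname{tr}\Xi_J(t,t),\qquad\tau(t)=\max_{J\ne\emptyset}d_J(t)^{1/\omega^{|J|-1}} .
$$

Call $B\subset\Omega$ *detached* if, for every $j$ and $a\in\mathcal Q_j$, either $a\subset B$ or all elements of $V_{j,a}$ vanish on $B$. Multiplication by $1_B$ then commutes with every $\Pi_J$. The set $\Omega$ is detached.

An operator $T$ on vector-valued functions is *dominated with constant $A$* by a class of words if
$$
|Tf|^2\le A^2\,\overline W|f|^2\quad\text{pointwise, for all }f,
$$
where $\overline W$ is a fixed convex combination of words of that class. Under sums of operators the constants add, by Cauchy–Schwarz. Under products the constants multiply and the words are concatenated.

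**Lemma 3.** *Let $\lambda\ge\lambda_0=\max(C_1,2^{s+2}sD)$, and suppose that $\tau\le\lambda$ on $\Omega$.*

*(a) The projection $\Pi_{[s]}$ is dominated with constant $s\lambda^{\omega^{s-1}}$ by nonempty words.*

*(b) Every detached set $B$ contains at most $|B|/4$ points with $\tau(t)=\lambda$.*

*Proof.* Put $A_k=\lambda^{\omega^{k-1}}$, so that $d_J\le A_{|J|}$. The operator $\Xi_J$ is block diagonal along $\mathcal Q_J$, and $\Xi_J^2\preceq\Xi_J$. Cauchy–Schwarz gives
$$
|\Xi_Jf|^2\le A_{|J|}\,E_J|f|^2. \tag{5}
$$
We prove two statements by induction on $|J|$.

- **(L1)** For $i\in J$, the operator $\Pi_J-\Pi_{J-i}$ is dominated with constant $A_{|J|}$ by words whose support contains $i$ and lies in $J$.
- **(L2)** For detached $B$, $\sum_{t\in B}d_J(t)\le2^{-s-2}A_{|J|}|B|$.

Part (a) follows from (L1) by telescoping. Part (b) follows from (L2), Markov's inequality and a union bound over $J$.

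If $|J|=1$, then $\Xi_J=\Pi_J$ and (L1) follows from (5). Only cells contained in $B$ contribute to the sum in (L2), which is therefore at most $p|B|$.

Now let $|J|=k+1\ge2$ and $A=A_k$. For distinct $i,j\in J$, put
$$
\Delta_{ij}=\Pi_{J-j}-\Pi_{J-j-i}.
$$
By induction, $\Delta_{ij}$ is dominated with constant $A$ by words whose support contains $i$ and lies in $J$. Also, each $Z_I$ with $I\subsetneq J$ is dominated with constant $sA\le A^2$ by words with support in $J$.

*Verification of (L1).* In the product $G_J^{2\ell}$, replace the factors $Z_{J-j}$, $j\ne i$, one at a time by $Z_{J-j-i}=Z_{J-j}+\Delta_{ij}$. The resulting product equals $Z_{J-i}$, because this factor occurs and absorbs all the others.

There are at most $4s\ell$ replacements, and each changes the product by a term containing some $\Delta_{ij}$. Hence $Z_{J-i}-G_J^{2\ell}$ is dominated by words of the required kind, with constant
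$$
4s\ell A^{8s\ell}\le A^{10s\ell}=A_{k+1}^{1/2}.
$$
By (4), $\Pi_J-\Pi_{J-i}=(Z_{J-i}-G_J^{2\ell})+\Xi_J$. Together with (5), this gives the constant $2A_{k+1}^{1/2}\le A_{k+1}$.

*Verification of (L2).* The sum defining $V_J$ may be arbitrarily ill conditioned. We avoid inverting it by comparing eigenvalues. Define a surjection $\Sigma:\mathbb H^J\to V_J$ by $\Sigma x=\sum_{j\in J}\Pi_{J-j}x_j$. For $i\in J$, define $T_i$ on $\mathbb H^J$ by
$$
(T_ix)_j=\Delta_{ij}x_j\quad(j\ne i),\qquad(T_ix)_i=-\sum_{j\ne i}\Delta_{ij}x_j .
$$
Since $\Pi_{J-j}\Delta_{ij}=\Delta_{ij}$ and $Z_{J-i}\Pi_{J-j-i}=0$,
$$
\Sigma T_ix=Z_{J-i}\sum_{j\ne i}\Delta_{ij}x_j=Z_{J-i}\Sigma x. \tag{6}
$$
Moreover $|T_ix|^2\le s\sum_{j\ne i}|\Delta_{ij}x_j|^2$. So $T_i$ is dominated with constant $sA\le A^2$ by words whose support contains $i$ and lies in $J$.

Let $T$ be obtained from the product $G_J^\ell$ by replacing each $Z_{J-i}$ by $T_i$. By (6), $\Sigma T=G_J^\ell\Sigma$. Each of the $\ell$ cycles contributes words with support exactly $J$. Lemma 2 therefore gives, for $t\in K\in\mathcal Q_J$,
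$$
|Tx(t)|^2\le\frac{A^{8s\ell}C_1^\ell}{|K|}\sum_{t'\in K}|x(t')|^2. \tag{7}
$$

All these operators commute with multiplication by $1_{K\cap B}$. Restrict them to functions supported in $K\cap B$. Then $G_J^\ell$, acting on $1_{K\cap B}V_J$, is a quotient of $T$. Its eigenvalues, with multiplicities, are among those of $T$.

By Schur's inequality, the sum of their squares is at most the squared Hilbert–Schmidt norm of the restricted $T$. This matrix has at most $sD|K\cap B|$ rows, each bounded by (7). Hence
$$
\operatorname{tr}(1_{K\cap B}\Xi_J)\le sD\,A^{8s\ell}C_1^\ell\,\frac{|K\cap B|}{|K|}\le2^{-s-2}A_{k+1}\frac{|K\cap B|}{|K|}.
$$
Multiplying by $|K|$ and summing over $K$ proves (L2). ∎

Fix $\epsilon>0$. Write $\mathbb R^D=\mathbb R\times(\mathbb R^p)^s$, and number the first coordinate $0$. For $w\in\mathbb R^p$, let $\Phi_j(t)w$ have coordinate $0$ equal to $\langle\phi_j(t),w\rangle$, $j$-th block equal to $\epsilon w$, and all other blocks zero. Each $x\in[0,\infty)^\Omega$ defines the system
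$$
V_{j,a}=\{t\mapsto1_a(t)\,e^{-x_t}\Phi_j(t)w:\ w\in\mathbb R^p\}.
$$

**Lemma 4.** *For some $x$, this system has $\tau\le\lambda_0$, and $x_t=0$ for at least $3|\Omega|/4$ points.*

*Proof.* The spaces do not change if $e^{-x_t}$ is replaced by
$$
\xi_j(t)=e^{-x_t}\big/\max_{t'\in\mathcal Q_j(t)}e^{-x_{t'}} .
$$
Consider all multipliers $\xi_j(t)\in[0,1]$ with maximum one on each cell of $\mathcal Q_j$. They form a compact set.

For each such choice, the map from the coefficients $(w_{j,a})$ to the sum of the corresponding functions is injective. Indeed, the $j$-th block at a point of $a$ with $\xi_j(t)=1$ equals $\epsilon w_{j,a}$. So all the $\Pi_J$, and hence $\tau$, are continuous on this compact set.

For $v\in\mathbb N$, let $\mathcal S_v=\{x\ge0:\sum_tx_t\le v\}$. Apply Brouwer's theorem to the map sending $x$ to the Euclidean projection of $x+\tau_x-\lambda_0\mathbf 1$ onto $\mathcal S_v$. A fixed point $x$ maximizes $y\mapsto\sum_t(\tau_x(t)-\lambda_0)y_t$ over $\mathcal S_v$. With $\lambda=\max(\lambda_0,\max_t\tau_x(t))$, it follows that
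$$
x_t>0\ \Rightarrow\ \tau_x(t)=\lambda,\qquad\qquad\lambda>\lambda_0\ \Rightarrow\ \textstyle\sum_tx_t=v. \tag{8}
$$

Suppose that $\lambda>\lambda_0$ for every $v$. Take a subsequence along which $\lambda$ and the multipliers converge, and each $x_t$ converges in $[0,\infty]$. The set $B=\{t:x_t\to\infty\}$ is nonempty. In a cell not contained in $B$, the limiting multipliers vanish on $B$. So $B$ is detached for the limiting system.

By continuity and (8), that system has $\tau\le\lim\lambda$, with equality throughout $B$. This contradicts Lemma 3(b).

Hence $\lambda=\lambda_0$ for some $v$. Then (8) and Lemma 3(b), applied with $B=\Omega$, finish the proof. ∎

### Proof of Theorem 2

Take $x$ from Lemma 4. Put $H=s\lambda_0^{\omega^{s-1}}$ and $\Pi=\Pi_{[s]}$. For $t$ with $x_t=0$, define
$$
\theta^t_{t'}=e^{-x_{t'}}\,\Pi(t,t')_{00}.
$$
Apply Lemma 3(a) to functions whose coordinate $0$ is $\pm1$ and whose other coordinates vanish. This gives $\|\theta^t\|_1\le H$.

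A nonempty word begins with an averaging operator, and its other factors preserve sums. So it satisfies $W|f|^2(t)\le\|f\|^2/\min_j|\mathcal Q_j(t)|$. Lemma 3(a) therefore also gives $\|\theta^t\|_2^2\le H^2/\min_j|\mathcal Q_j(t)|$.

For $F\in V$, the function $t\mapsto e^{-x_t}\sum_j\Phi_j(t)w_{j,\mathcal P_j(t)}$ is fixed by $\Pi$. The entries of $\Pi$ are bounded by one, so coordinate $0$ gives
$$
F(t)=\sum_{t'}\theta^t_{t'}F(t')+O(\epsilon).
$$
Let $\epsilon\to0$ along a subsequence on which the set $\{x_t=0\}$ is constant and the $\theta^t$ converge. The limits reproduce $V$ exactly and satisfy the same bounds. Moreover,
$$
\log H\le C(\log n)^{(s-1)^2/s^2}(\log\log n)^{s-1}\le C(\log n)^{1-1/s^2}=C\gamma\log n .
$$
By Lemma 1(a), at least half of the points of $\Omega$ therefore have weights that satisfy (a) and
$$
\|\theta^t\|_2^2\le\Gamma^2/\min_j|\mathcal P_j(t)\cap\Omega| .
$$

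Start with $\Omega_0=\{1,\dots,n\}$. Remove the points just treated, and repeat on the remaining sets $\Omega_1\supset\Omega_2\supset\cdots$ until no point is left.

A point $t$ treated at stage $v$ satisfies the bound in (b) unless $|a\cap\Omega_v|<\nu_{j,a}$ for one of its cells $a=\mathcal P_j(t)$. For given $j$ and $a$, all such points lie in $a\cap\Omega_v$ for the first $v$ at which this inequality holds. So there are fewer than $\nu_{j,a}$ of them. Summing over the cells proves (b). ∎

### Proof of Theorem 1

*Part (i).* Fix $\mathbf h,\mathbf h'$, and put $\delta'=\delta/(2m3^q|\mathcal H|^{2m})$. Apply Theorem 2 to the $s=2m$ grids, with the $p=\beta_*^q$ monomials as features. To a cell $a$ of the grid with sides $h$, attach the number $\delta'\max_{i\in a}k_i(h)$.

The boxes centered in $a$ lie in the union of the $3^q$ cells touching $a$. So the attached numbers sum to at most $2m3^q\delta'n$. Outside that many sites, $\|\theta^i\|_2\le\Gamma/\sqrt{\delta'k}$, with $k$ as in (1).

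If $\sqrt k>2\Gamma/\sqrt{\delta'}$, then $|\theta^i_i|<1/2$. Deleting this coordinate and dividing by $1-\theta^i_i$ gives an exact vector, and at most doubles both norms. In either case the pair contributes at most $2\Gamma/\sqrt{\delta'}$ to (1). A union bound over the pairs proves (i), since $|\mathcal H|\le C(\log n)^q$.

*Part (ii).* On a grid box, let $I_l$ denote polynomial interpolation in the $l$-th variable at $\beta_*$ equally spaced nodes. These operators are bounded in sup-norm. Taylor's formula gives $|r_u-I_lr_u|\le CL^u_lh_l^{\beta_l^u}$. Since
$$
r_u-I_1\cdots I_qr_u=\sum_lI_1\cdots I_{l-1}(r_u-I_lr_u),
$$
the vector $(r(z_j))_j$ is within $Cb(\mathbf h)$ of $V_{\mathbf h}$ in sup-norm, where $b(\mathbf h)=\sum_ub_u(h^u)$.

By (H3) and a union bound, with probability at least $1-1/n$, all active pairs satisfy
$$
\Big|\sum_j\theta_j^{\mathbf h\mathbf h'}Y_j-r(z_i)\Big|\le C\Lambda_i\min\{b(\mathbf h),b(\mathbf h')\}+\max(\zeta_{\mathbf h},\zeta_{\mathbf h'}).
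$$
Let $\mathbf h^*$ be active. Take $\mathbf h=\mathbf h^*$ in (2) for an upper bound, and $\mathbf h'=\mathbf h^*$ for a lower bound. This gives
$$
|\hat r_i-r(z_i)|\le C\Lambda_ib(\mathbf h^*)+2\zeta_{\mathbf h^*} .
$$
If $\mathbf h^*$ is not active, the error is at most $2m\le2m\Lambda_ik_i(\mathbf h^*)^{-1/2}$.

Finally, round any $h\in(0,1]^q$ upward to $\mathcal H$. This does not decrease $k_i(h)$, and it raises $b_u(h)$ to at most $2^{\beta_*}b_u(h)+q/n$. Hence some $\mathbf h^*$ has $b(\mathbf h^*)+k_i(\mathbf h^*)^{-1/2}\le C\rho_i$. The exceptional event contributes at most $2m/n$ to the risk.

*Part (iii).* Let $u$ attain the maximum in $\rho_i$, and put $y=\rho_i/(2q)$. Take $h_l=\min\{1,(y/L^u_l)^{1/\beta_l^u}\}$. Then $b_u(h)\le\rho_i/2$, so $k_i(h)\le4/\rho_i^2$.

Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le\chi(0)=1$. For a small constant $c_0\le1$, the function
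$$
f(z)=c_0\,y\prod_{l:h_l<1}\chi\big((z-z_i)_l/h_l\big)
$$
belongs to $\mathcal F(\beta^u,L^u)$. It satisfies $\sum_jf(z_j)^2\le y^2k_i(h)\le1$. The laws of the data under $r=0$ and $r=f$ thus have Kullback–Leibler divergence at most $1/2$. Le Cam's two-point bound gives a risk of at least $cf(z_i)$. ∎

### Proofs of the corollaries

Theorem 1(i) and $\Lambda_i^2\le n$ give, for every design,
$$
n^{-1}\sum_i\Lambda_i^2\le\Gamma_n^2(1+\log n). \tag{9}
$$

*Corollary 1.* Take $h^u_l=\psi_n^{1/\beta_l^u}$ if $L^u_l>0$, and $h_l^u=1$ otherwise. The sum $\sum_i1/k_i(h^u)$ is at most the number of occupied grid boxes. That number is at most $2^q\psi_n^{-d_*}=2^qn\psi_n^2$. Thus $n^{-1}\sum_i\rho_i^2\le C_{\mathcal G}\psi_n^2$. By (9) and Cauchy–Schwarz,
$$
n^{-1}\sum_i\Lambda_i\rho_i\le C_{\mathcal G}\Gamma_n\psi_n. \tag{10}
$$
With Theorem 1(ii), this proves (i).

For (ii), draw $\mathbf u$ uniformly from $\{1,\dots,w\}^N$, independently of the data. Use the window $\mathbf s_0-\mathbf u+\{1,\dots,w\}^N$, translated back to $\{1,\dots,w\}^N$. The class $\mathcal G$ is translation invariant. By stationarity, the translated design is independent of $\mathbf u$, and the target has the uniform label $\mathbf u$. Theorem 1(ii) and (10) now give the claim. ∎

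*Corollary 2.* Let $n'=2^v\le n<2^{v+1}$. Apply (2) at the last point of the design $(z_1,\dots,z_{n'-1},z)$, and call its index $\Lambda^{(v)}(z)$. By exchangeability and (9), $\int\mathbb E\Lambda^{(v)}(z)\,d\mu(z)\le\Gamma_{n'}$. Markov's inequality and the Borel–Cantelli lemma give $\mathbb E\Lambda^{(v)}(z)\le v^2\Gamma_{n'}$ for $\mu$-almost every $z$ and all large $v$.

Define $\bar\rho(z)$ like $\rho_i$, with $k_i(h)$ replaced by
$$
\bar k(h)=1+n\mu\Big(z+\prod_l[-h_l,h_l]\Big).
$$
For each fixed $h$, Chernoff's bound shows that the empirical count is at least $\bar k(h)/(C\log n)$, except with probability $n^{-2}$. Apply this to a near-minimizer for each component. Theorem 1(ii) then bounds the risk by $\Gamma_n\bar\rho(z)$.

The proof of Theorem 1(iii), with $\sum_jf(z_j)^2$ replaced by $n\int f^2d\mu$, bounds the minimax risk below by $c\bar\rho(z)$. ∎

*Corollary 3.* Let $\mathcal P_j$ group the indices $t$ by the $j$-th dictionary member used for $v_t$, and let $\phi_j(t)$ be its coefficient. Then $\langle v_\cdot,v_t\rangle\in V$ for every $t$. Take all $\nu_{j,a}=4\Gamma^2$. If the dictionary were smaller than claimed, some $t$ would have $|\theta_t^t|\le1/2$. Then
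$$
1=\sum_{t'}\theta^t_{t'}\langle v_{t'},v_t\rangle<\tfrac12+\tfrac12,
$$
a contradiction. ∎

### Proof of Theorem 4

Put $k=\lfloor\frac14\sqrt{\log_2n}\rfloor$, $H=2^k$ and $T=\lceil(H^2n)^{1/3}\rceil$. Let $\sigma_1,\sigma_2,\sigma_3$ be permutations of $\{1,\dots,T\}$. Place station $t$ at $(\sigma_1(t),\sigma_2(t),\sigma_3(t))/T$, and share the $n$ observations as equally as possible among the stations. Each coordinate is equispaced, so $\rho_i\le Cn^{-1/3}$.

A *move* in direction $j$ goes from $t$ to a station $t'$ with $0<|\sigma_j(t')-\sigma_j(t)|<H$. A *route* is a sequence of at most $k$ moves, with consecutive moves in different directions. At most $W=(6H)^{k+1}=n^{1/16+o(1)}$ routes start at a given station. Call the station *free* if these routes have distinct endpoints.

Choose the permutations independently and uniformly, and explore the routes from a station in order of length. To extend a route in direction $j$, reveal the $\sigma_j$-position of its endpoint, and then the stations at positions within distance less than $H$.

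Declare failure if the new position is within distance less than $H$ of one already revealed in that direction, or if a revealed station was seen before. Until failure, each draw is uniform over at least $T-W$ values. The failure probability is therefore at most
$$
\frac{3W\cdot2HW+W^2}{T-W}\le n^{-1/5}
$$
for large $n$. Without failure the station is free. So we can fix permutations for which at most $2n^{4/5}$ observations lie at stations that are not free.

Let $t_0$ be free. A *tent* of height $y$ at $t$ in direction $j$ is the function
$$
v\mapsto\operatorname{sign}(y)\big(|y|-|v-\sigma_j(t)|\big)_+
$$
of the position in that direction. Start with a tent of height $H$ at $t_0$ in direction 1. Whenever a tent takes a value $y\ne0$ at a station other than its center, add tents of height $-y/2$ at that station in the other two directions.

Heights at least halve in each generation, and a tent with $|y|\le1$ vanishes at all other stations. So the construction stops by generation $k$. Let $g_j$ be the sum of the tents in direction $j$. By construction,
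$$
\sum_jg_j(\sigma_j(t))=H\,1_{\{t=t_0\}} .
$$
Since $t_0$ is free, tents in the same direction are nonzero on disjoint sets of stations. Hence $|g_j|\le H$, and consecutive values of $g_j$ differ by at most 2.

Let $f_j$ interpolate linearly the values $g_j(v)/(2T)$ at the points $v/T$, and extend it by constants. Then $r=f_1+f_2+f_3$ belongs to $\mathcal G$. It equals $H/(2T)$ at station $t_0$ and vanishes at all other stations. Therefore
$$
\sum_ir(z_i)^2\le\frac{2n}{T}\Big(\frac H{2T}\Big)^2\le\frac12 .
$$
Le Cam's bound, applied to $r$ and $0$, shows that the minimax risk at $t_0$ is at least $cH/T\ge c\,2^{k/3}n^{-1/3}$. ∎
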